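\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,thmtools,thm-restate}
\usepackage[square, authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\bar{B}}
\newcommand{\opt}{\texttt{opt}}
\newcommand{\dimA}{\texttt{dim}_A}

\title{Dimension Governs Online Chasing with Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Papazov showed that finite doubling or Assouad dimension does not suffice for chasing balls competitively, and asked what does suffice when there is no linear structure. We answer this question for a player with arbitrarily small \emph{slack}: the player may enlarge every radius by a factor $1+\eps$, while the offline benchmark may not. In every metric space, deterministic ball chasing is competitive for all $\eps>0$ if and only if a one-scale parameter, the query dimension, is finite at every precision. The same condition then gives competitive algorithms for any number $k$ of servers. It holds in doubling spaces, Hilbert space and $L_1$, and uniformly in graphs that exclude a fixed minor.

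With slack, the classical dimensions also give sharp bounds. For one server and an oblivious adversary, the worst randomized ratio over spaces of doubling dimension $\rho$ is $\Theta(\rho\log^2(1/\eps))$, for $\rho$ above a constant and $\eps\le1/6$. When arbitrary bounded sets may be requested, the deterministic one-server ratio of every doubling space is $\eps^{-\alpha+o(1)}$, where $\alpha$ is its Assouad dimension. For $k$ servers and arbitrary bounded sets, we obtain the randomized ratio $\rho\,(k/\eps)^{O(1)}$. No bound depends on the number of points, the aspect ratio or the number of requests.
\end{abstract}

\section{Introduction and Related Work}

In a chasing problem, a player controls $k$ servers in a metric space $(X,d)$ with at least two points. At turn $t$, it sees a nonempty set $S_t\subseteq X$ and must bring a server into it. The player pays the total distance traveled, and $\opt$ denotes the infimum of this cost when all requests are known in advance. A player is \emph{$C$-competitive} if it pays at most $C\cdot\opt$ on every finite sequence. For a randomized player, the sequence is fixed beforehand and the cost is taken in expectation. All servers begin at one arbitrary point $x_0$.\footnote{From any other initial configuration, the player can first gather its servers. This adds to our upper bounds a constant that does not depend on the requests.}

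For one server and convex requests in an $n$-dimensional normed space, the setting of \citet{FL}, the answer is determined by the dimension. \citet{sellke} achieved the ratio $n$ in every norm, \citet{AGTG} independently achieved $O(n)$ in Euclidean space, and \citet{christianson} proved a lower bound of $\Omega(n)$ in every norm. The nested problem in $\ell_p$ was settled by \citet{CLW}.

\citet{papazov} asked whether a metric notion of dimension plays the same part when the requests are balls. He constructed spaces of finite doubling and Assouad dimension in which no deterministic player is competitive, and he left open the problem of finding a condition that makes ball chasing possible. A second obstruction is due to \citet{BRS}: two servers cannot chase convex sets competitively even in the plane.

Papazov's adversary exploits differences of distance that are minute compared with the requested radii. We show that both obstructions vanish once the player may ignore such differences.

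\begin{definition}
Let $0<\eps\le1/2$, and write $\B(c,r)$ for a closed ball. A request consists of a center $c_t$, a radius $r_t\ge0$ and a nonempty set $S_t\subseteq\B(c_t,r_t)$. The offline solution must always visit $S_t$.
\begin{itemize}
\item In \textbf{ball chasing with slack $\eps$}, we have $S_t=\B(c_t,r_t)$, and the player needs a server in $\B(c_t,(1+\eps)r_t)$.
\item In \textbf{set chasing with slack $\eps$}, the set $S_t$ is arbitrary, and the player needs a server $x$ with $d(x,S_t)\le\eps r_t$.
\end{itemize}
The best deterministic ratios are $R_{k,\eps}(X)$ for balls and $R^*_{k,\eps}(X)$ for sets. The best randomized ratios are $\tilde R_{k,\eps}(X)$ and $\tilde R^*_{k,\eps}(X)$. Clearly $R\le R^*$ and $\tilde R\le\tilde R^*$.
\end{definition}

Slack does not make the space finite. The radii may range over all scales, and requests of radius zero give the $k$-server problem. The known bounds for $n$-point spaces \citep{BLS,BCLL}, which grow with $n$, therefore do not apply directly.

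Other relaxations of chasing have been studied. \citet{BBLS} allow a small violation of packing and covering constraints in $\ell_1$. \citet{BRS} and \citet{CHM} replace hard constraints by clustering costs. \citet{BRS} also reduce such costs to the $k$-server problem, and Lemma~\ref{coarse} below is a crude version of their idea. It handles large slack in every metric space. The difficulty here is to pass to small slack, where the geometry of $X$ matters.

\paragraph{Our Results.}
The \emph{query dimension} $Q_\delta(X)$ is the number of counterexamples needed to locate a point in a ball of $X$ with relative margin $\delta$. It is defined in Section~\ref{prelim} and involves neither movement nor several scales. Our first theorem says that it decides whether balls can be chased.

\begin{restatable}{theorem}{thmChar}\label{char}
For every metric space $X$, the following are equivalent:
\begin{enumerate}
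\item[(i)] $R_{1,\eps}(X)<\infty$ for every $\eps$;
\item[(ii)] $R_{k,\eps}(X)<\infty$ for every $k$ and every $\eps$;
\item[(iii)] $Q_\delta(X)<\infty$ for every $\delta$.
\end{enumerate}
Moreover, $R_{1,\eps}(X)=O\big((1+Q_{\eps/64}(X))/\eps\big)$, and $R_{k,\eps}(X)$ is bounded in terms of $k$, $\eps$ and $Q_\delta(X)$ alone, for some $\delta=(\eps/k)^{O(k)}$.
\end{restatable}

By Lemma~\ref{examples}, condition (iii) holds in doubling spaces, Hilbert space and $L_1$, holds uniformly in graphs that exclude a fixed minor, and fails in $\ell_\infty$. For example, one server can chase balls in $\ell_1^n$ with ratio $O(\eps^{-3}\log(1/\eps))$, whatever $n$ is.

The next two theorems identify the roles of the two dimensions that Papazov considered.

\begin{restatable}{theorem}{thmAssouad}\label{assouad}
Every metric space $X$ satisfies
\[
\lim_{\eps\to0}\frac{\log R^*_{1,\eps}(X)}{\log(1/\eps)}=\dimA(X).
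\]
For every $\rho>0$, there is a compact space of Assouad dimension $\rho$ in which the same identity holds for the ball ratio $R_{1,\eps}$.
\end{restatable}

\begin{restatable}{theorem}{thmDoubling}\label{doubling}
If $X$ has doubling dimension at most $\rho$, where $\rho\ge1$, then $\tilde R^*_{1,\eps}(X)=O(\rho\log^2(1/\eps))$. Conversely, for every $\rho$ above an absolute constant and every $\eps\le1/6$, some finite space $X$ of doubling dimension at most $\rho$ has $\tilde R_{1,\eps}(X)=\Omega(\rho\log^2(1/\eps))$.
\end{restatable}

For fixed slack, the worst randomized ratio is thus linear in the dimension, as it is for convex bodies. The linear upper bound extends to many servers.

\begin{restatable}{theorem}{thmServers}\label{servers}
If $X$ has doubling dimension at most $\rho$, where $\rho\ge1$, then $\tilde R^*_{k,\eps}(X)\le\rho\,(k/\eps)^{O(1)}$.
\end{restatable}

\begin{remark}
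We do not characterize the spaces that are chaseable with $\eps=0$. For $k\ge2$, we do not claim that the dependence on $k$ and $\eps$ is optimal, and the bound in Theorem~\ref{char} is very large. We place no limit on the player's computation.
\end{remark}

\section{Competitive Ratio Bounds from a Single Scale}

For one server, a constant factor removes all scales but one. Call a one-server instance \emph{$(a,L)$-local} if it starts at $a$, all its radii are at least $L/32$, and some path of length at most $L$ from $a$ visits the requested sets in order.

\begin{lemma}\label{local}
Suppose that a player who is told $a$ and $L$ can serve every $(a,L)$-local instance with slack $\eps$ at cost at most $KL$. Then there is an $O(K+1)$-competitive player with slack $\eps$. This holds for balls and for sets, and for deterministic and randomized players.
\end{lemma}

\begin{proof}
We divide time into eras. Each era has an anchor $a$ and a number $r^*$ such that every offline solution is within $r^*$ of $a$ when the era begins. Initially $a=x_0$ and $r^*=0$. Let $u_t$ be $r^*$ plus the optimal cost of serving, from $a$, the requests of the current era up to time $t$.

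If $r_t<u_t/8$, the era ends. The player moves to any point of $S_t$, which lies within $2u_t$ of $a$. This point is the next anchor, with $r^*=2r_t$. Suppose instead that $r_t\ge u_t/8$. If $u_t=0$, the player stays at $a$. Otherwise, let $L$ be the power of two in $[2u_t,4u_t)$. The player runs the local algorithm for $(a,L)$, and returns to $a$ to restart it whenever $L$ changes. Each run receives a local instance.

Let $U$ be the last value of $u_t$ in an era. The values of $L$ grow geometrically, so the era costs $O((K+1)U)$. If an offline solution pays $Y$ during the era, then $U\le2r^*+Y\le U'/2+Y$, where $U'$ is the value for the previous era, or zero if there is none. Summing over the eras gives $\sum U\le2\,\opt$.
\end{proof}

We will solve local instances with known algorithms for chasing arbitrary subsets of a finite space. The following standard observation controls their additive constants.

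\begin{lemma}\label{additive}
Suppose that, on a finite space of diameter $\Delta>0$, some player pays at most $C\cdot\opt$ plus a constant. Then some player of the same kind pays at most $CY+(C+2)\Delta$ from any start, where $Y$ is the length of any path that serves the requests.
\end{lemma}

\begin{proof}
Choose a sequence for which the expected cost minus $C\cdot\opt$ is within $\Delta$ of its supremum, and simulate it before the real requests. The real requests raise $\opt$ by at most $Y+\Delta$, so they cost at most $C(Y+\Delta)+\Delta$. Joining the simulated server costs at most $\Delta$.
\end{proof}

\section{Metric-Dimension Preliminaries}\label{prelim}

\begin{definition}
Let $N(\delta)$ be the least integer such that every open ball of $X$, of any radius $L$, is covered by $N(\delta)$ open balls of radius $\delta L$. The \textbf{doubling dimension} is $\log_2N(1/2)$. The \textbf{Assouad dimension} $\dimA(X)$ is the infimum of the $\alpha$ for which $N(\delta)=O(\delta^{-\alpha})$ on $(0,1)$. We write $\Pi(\delta)$ for the supremum of the sizes of $\delta L$-separated subsets of balls $\B(a,L)$.
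\end{definition}

\begin{restatable}{lemma}{lemPacking}\label{packing}
A space of doubling dimension at most $\rho$ has $\Pi(\delta)\le(8/\delta)^\rho$ for $\delta\le1$. In every space, $\log\Pi(\delta)/\log(1/\delta)\to\dimA(X)$ as $\delta\to0$.
\end{restatable}

\begin{definition}
Let $0<\delta\le1/2$. The \textbf{query game} on a ball $\B(a,L)$, with $L>0$, proceeds in rounds. A learner names a point $x\in X$. An adversary answers with a ball $\B(c,r)$ such that
\[
r\le L/\delta\qquad\text{and}\qquad d(x,c)>r+\delta L .
\]
The answer is legal only if $\B(a,L)$ and all the answers so far have a common point. The \textbf{query dimension} $Q_\delta(X)$ is the least $Q$ such that, on every ball, some deterministic learner allows at most $Q$ legal answers.
\end{definition}

We may assume that the learner names only points within $2L$ of $a$, because otherwise it can give itself the answer $\B(a,L)$. The game is a margin version of learning by equivalence queries \citep{angluin}. It is closely related to the algorithmic scatter dimension that \citet{scatter} introduced for offline clustering.

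\begin{restatable}{lemma}{lemExamples}\label{examples}
Every space has $Q_\delta\le\Pi(\delta)$. Every Hilbert space has $Q_\delta\le\delta^{-2}$, and every real $L_1$ space has $Q_\delta=O(\delta^{-2}\log(1/\delta))$. For the shortest-path metric of a finite weighted graph with no $K_h$ minor, $Q_\delta$ is bounded in terms of $h$ and $\delta$. Finally, $Q_\delta(\ell_\infty)=\infty$.\end{restatable}

Both lemmas are proved in Appendix~\ref{appendix}.

\section{The Assouad Dimension Is the Deterministic Exponent}

Like \citet{papazov}, we turn subsets into balls by adding distant centers. One center per point suffices. Given a space $P$ of diameter $\Delta$, its \emph{mirror} $P\cup P'$ contains a second isometric copy $P'=\{p':p\in P\}$, with
\[
d(p,q')=3\Delta-d(p,q).
\]
This is a metric, since the new distances are at least $2\Delta$ and are $1$-Lipschitz in each variable. The set $P$ is a ball of radius $\Delta$, and slack does not enlarge it. For $0\le s\le2\Delta$, the ball $\B(q',3\Delta-s)$ omits exactly the points of $P$ at distance less than $s$ from $q$.

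\thmAssouad*

\begin{proof}
\textbf{Upper Bound.}
Consider an $(a,L)$-local instance, and let $\delta=\eps/32$, so that $\delta L\le\eps r_t$. Take a maximal $\delta L/2$-separated set $Z\subseteq\B(a,L)$ containing $a$. The player chases the sets $\{z\in Z:d(z,S_t)\le\delta L\}$.

An offline path in $Z$ can follow the promised path lazily. Whenever their distance exceeds $\delta L$, it jumps to a point of $Z$ at distance at most $\delta L/2$. A jump costs at most three times the decrease in their distance, so the total is at most $3L$. \citet{BLS} give a deterministic ratio of $2n-1$ on every $n$-point space. Lemmas~\ref{additive} and~\ref{local} now yield $R^*_{1,\eps}=O(\Pi(\eps/64))$.

\paragraph{Lower Bound.}
We use the averaging argument of \citet{MMS}. Let $Z$ be a $2s$-separated set of $n\ge2$ points. Suppose that, for every position $x$ of the player, some request forces a move of length at least $s/4$ and contains every $z\in Z$ with $d(x,z)\ge s$. Issue these requests indefinitely. Each omits at most one point of $Z$.

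Maintain $n-1$ offline solutions on distinct points of $Z$. When an occupied point is omitted, its occupant moves to the vacant point. Apart from the first, such a move costs at most $2s$ plus the player's travel since the previous such move. This is at most nine times that travel. The offline costs therefore sum to at most nine times the player's cost plus a constant, and the ratio is at least $(n-1)/9$.

For sets, take $Z\subseteq\B(a,L)$ and $s=2\eps L$, and request $\{z\in Z:d(x,z)\ge s\}$ with radius $L$. This gives $R^*_{1,\eps}\ge(\Pi(4\eps)-1)/9$, and Lemma~\ref{packing} proves the first claim.

For balls, let $P=\{0,1\}^{\mathbb N}$, where two sequences with a longest common prefix of length $m$ are at distance $2^{-m/\rho}$. Both $P$ and its mirror have Assouad dimension $\rho$. Let $\eps<1/8$ and $s=4\eps$. Then $P$ contains a $2s$-separated set of at least $(8\eps)^{-\rho}$ points. Request $\B(x',3-s)$ if $x\in P$, and request $P$ otherwise. These requests have the required property, so $R_{1,\eps}\ge((8\eps)^{-\rho}-1)/9$.
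\end{proof}

\section{The Tight Randomized Ratio in Doubling Spaces}

\thmDoubling*

\begin{proof}[Proof of the upper bound]
We unfold a hierarchy of nets into a tree, as in the multi-embeddings of \citet{BM}. Consider an $(a,L)$-local instance, and let $h=\lceil\log_2(64/\eps)\rceil$. Put $Z_0=\{a\}$. For $1\le j\le h$, let $Z_j$ be a maximal $2^{-j}L$-separated subset of $\B(a,L)$ containing $a$.

A \emph{chain} is a sequence $(z_0,\dots,z_h)$ with $z_j\in Z_j$ and $d(z_{j-1},z_j)\le6\cdot2^{-j}L$. By Lemma~\ref{packing}, there are $2^{O(\rho h)}$ chains. Place two chains at distance $24\cdot2^{-j}L$ if they first differ at index $j$. This is an ultrametric, and it dominates the distance between their last points. The player chases the set of chains with $d(z_h,S_t)\le\eps L/32$ and stands at the last point of its chain.

Let $y_t$ be the promised path. Offline, start from the constant chain. Keep $z_j$ until $d(z_j,y_t)>2\cdot2^{-j}L$, and then replace it by a point of $Z_j$ within $2^{-j}L$ of $y_t$. This always gives a permitted chain. Each $z_j$ changes at most $2^j$ times, so the cost is at most $24hL$.

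\citet{BCLL} give a randomized ratio of $O(\log n)$ on $n$-point hierarchically separated trees, and hence on ultrametrics. By Lemma~\ref{additive}, the instance costs $O(\rho h^2L)$. Lemma~\ref{local} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound]
We adapt the recursive race between two routes of \citet{BCR}. To obtain the factor $\rho$, we race exponentially many routes, and we arrange the branch points so that the space is doubling. Let $\ell$ be a large integer and $W=2^\ell$.

\paragraph{Defining the Metric Space.}
Put $\varphi_0(\tau)=\operatorname{dist}(\tau,\Z)$, and $\varphi_j(\tau)=(\operatorname{dist}(\tau,5^j\Z)-5^{j-1})_+$ for $j\ge1$. A point of $P_h$ is a pair $(\tau,w)$, where $\tau\in\{0,\frac12,1,\dots,5^h\}$ and $w=(w_0,\dots,w_h)\in[W]^{h+1}$. Set
\[
d\big((\tau,w),(\tau',w')\big)=\max\Big\{|\tau-\tau'|,\ \max_{j:\,w_j\ne w'_j}\big(\varphi_j(\tau)+\varphi_j(\tau')\big)\Big\},
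\]
and identify points at distance zero. Since each $\varphi_j$ is $1$-Lipschitz, $P_h$ is a subset of the $\ell_\infty$ product of a line and $h+1$ stars with $W$ rays. Its diameter is $5^h$, and its nonzero distances are at least $1/2$.

Cut the range of $\tau$ into fifths. Within one fifth, each value of $w_h$ gives an isometric copy of $P_{h-1}$, which we call a \emph{route}, and forgetting $w_h$ is $1$-Lipschitz. In the middle fifth, distinct routes are at distance at least $2\cdot5^{h-1}$.

\paragraph{Bounding the Doubling Dimension.}
Consider a ball of radius $r$ about $(\tau,w)$. Call a level $j$ \emph{loose} if $\varphi_j(\tau)\le r$ and $\varphi_j$ exceeds $r/8$ somewhere on $[\tau-r,\tau+r]$. If $j\ge1$ is loose, then $5^j>r/4$, and $\tau$ is within $r$ of the set $5^j\Z\pm5^{j-1}$. For $j<j'$, these sets are at distance at least $5^{j-1}$. Thus every loose $j\ge1$ except the largest has $r/4<5^j\le10r$, and there are at most five loose levels in all.

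At any other level, either all points of the ball share their letter, or that level contributes at most $r/4$ to their distances. The ball therefore splits into at most $8W^5$ sets of diameter at most $r/4$. So $P_h$ has doubling dimension at most $5\ell+3$. The same holds for its mirror, where an open ball either lies in one copy or is covered by two balls of half its radius.

\paragraph{Hard Sequences.}
We construct an almost surely finite random sequence of sets $S_0,\dots,S_N\subseteq P_h$. It is revealed step by step, together with functions $\Theta_t:S_t\to\mathbb R$ and a nondecreasing clock $C_t$ with $C_0=0$, and it has the following properties.
\begin{enumerate}
\item[(H1)] $S_0$ and $S_N$ are the single points with $\tau=0$ and $\tau=5^h$. A path of length at most $5^h$ visits the sets in order.
\item[(H2)] Each $\Theta_t$ is $1$-Lipschitz. For $t<N$ and $x\in S_t$, conditionally on the past,
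\[
\E\min_{x'\in S_{t+1}}\big(d(x,x')+\Theta_{t+1}(x')\big)\ge\Theta_t(x).
\]
\item[(H3)] $-C_{t-1}-5^h/4\le\Theta_t\le-C_t$ for $t\ge1$, and $\Theta_t=-C_t$ for $t\in\{0,N\}$.
\end{enumerate}
For a player who visits the sets exactly, cost plus $\Theta_t$ is a submartingale. By (H3) and monotone convergence, the expected cost is at least $\E C_N$. Thus $v_h=5^{-h}\,\E C_N$ is a lower bound on the randomized ratio for chasing subsets of $P_h$. In particular, it is finite.

For $h=0$, request the $W$ points with $\tau=1/2$, which are at mutual distance one. Then discard a uniformly random half of the remaining points, $\ell$ times, and finish at $\tau=1$. Raise $C_t$ by $1/4$ at each halving, and put $\Theta_t=-C_t$. This gives $v_0=\ell/4$.

For $h\ge1$, we traverse the five fifths in order, shifting $\Theta$ and $C$ by constants at the junctions. In each of the first two, we play one hard sequence of level $h-1$ identically on all routes. The middle fifth is a race that one route survives. In each of the last two, we play a hard sequence on that route. All these sequences are independent. Outside the race, (H2) and (H3) are inherited. The surviving route gives (H1).

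\paragraph{The Race.}
Let $\beta=5^{h-1}/4$. Give each route $w$ its own independent hard sequence, with current function $\Theta^w$ and clock $C^w$, and an offset $M^w$ that starts at zero. The request is always the union of the current sets of the live routes. On route $w$, put $\Theta=\Theta^w+M^w$. Round $n=1,2,\dots$ has two parts.
\begin{enumerate}
\item If $n\ge2$, toss a fair coin for each live route. Add $\beta$ to its offset on heads and $-\beta$ on tails.
\item Take the live routes in turn, and advance route $w$ one request at a time while $C^w-M^w<n\beta$. A route that reaches its last request is deleted, unless it is the only live route. In that case the race ends.
\end{enumerate}
Throughout round $n$, every live route has $C^w-M^w\ge(n-2)_+\beta$. Just after an advance, (H3) gives $\Theta\ge-(n+1)\beta$ on that route, and each later toss subtracts at most $\beta$. Hence, during round $n$,
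\begin{equation}\label{band}
-(n+1)\beta\le\Theta\le-(n-2)_+\beta .
\end{equation}
Let the clock of the race be $(n-2)_+\beta$ during round $n$, and raise it to $-\Theta$ at the final step. Then (H3) holds, because $5^h/4=5\beta$.

The band \eqref{band} has width less than $5^{h-1}$, so $\Theta$ is also $1$-Lipschitz across routes. This gives (H2) for tosses, for deletions, and for points of routes that do not advance. For a point of the advancing route, the minimum in (H2) is attained in that route. Indeed, the route has diameter $5^{h-1}$, and the others are at least $2\cdot5^{h-1}$ away. So (H2) follows by induction.

\paragraph{The Length of the Race.}
Suppose that route $w$ has seen $H$ heads by round $n$. It advances only while $C^w<(2H+1)\beta$, and by (H3) an advance raises $C^w$ by at most $\beta$. It therefore cannot finish before $H\ge m_w:=\lfloor C^w_{\rm final}/(2\beta)\rfloor$, and it finishes almost surely. Let $T_w(m)$ be the number of tosses that route $w$ needs for $m$ heads. The final clock of the race is at least $\beta(\max_wT_w(m_w)-1)$.

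The $m_w$ are independent and identically distributed, are independent of the coins, and have mean $\mu\ge2v_{h-1}-1$. Assume inductively that $v_{h-1}\ge\ell/4$, and put $m=\lfloor\mu\rfloor\ge v_{h-1}$. The usual lower bound on binomial tails gives
\[
g:=\E\max_wT_w(m)-2m=\Omega(\sqrt{m\ell}).
\]
If $\E\min(m_w,m)\ge m/2$, select the first route that maximizes $T_w(m)$. By exchangeability, each of its first $m$ waiting times for a head has mean $2+g/m$, and the later ones have mean $2$. For this route, $\E T_w(m_w)\ge2\mu+g/2$.

Otherwise $\E(\mu-m_w)_+\ge m/2$, and Jensen's inequality gives $\E\max(m_1,m_2)\ge\mu+m/2$. Selecting the route with the larger of $m_1,m_2$ gives $\E T_w(m_w)\ge2\mu+m$.

In both cases, $\E\max_wT_w(m_w)\ge2\mu+\Omega(\sqrt{\ell v_{h-1}})$. Adding the other four fifths, we obtain for large $\ell$
\[
v_h\ge v_{h-1}+\Omega\big(\sqrt{\ell v_{h-1}}\big),
\qquad\text{and therefore}\qquad v_h=\Omega\big(\ell(h+1)^2\big).
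\]

\paragraph{Bounding the Competitive Ratio.}
Let $X$ be the mirror of $P_h$, with $\ell=\lfloor(\rho-3)/5\rfloor$ and $h=\lfloor\log_5(1/(6\eps))\rfloor$. For $q\in P_h$, the ball $\B(q',3\cdot5^h-1/2)$ equals $X\setminus\{q\}$, even after enlargement. Replace each request $S\subseteq P_h$ by a block of $4\cdot5^h$ repetitions of the following list of balls: $P_h$, and $X\setminus\{q\}$ for every $q\in P_h\setminus S$. The offline cost does not increase.

From a ball player we obtain a set player. If the ball player visits $S$ during the block, the set player goes to the visited point. Otherwise it goes to any point of $S$, a detour of at most $2\cdot5^h$. In this second case, the ball player moved in every repetition and paid at least $2\cdot5^h$. So the set player pays at most twice as much, and $\tilde R_{1,\eps}(X)\ge v_h/2$.
\end{proof}

\section{Reducing Many Servers to Few Scales}

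With several servers, there is no single current scale, and restarting at every small-scale event would be too expensive. Instead, we maintain a coarse solution and a short list of scales at which it may need correction. In this section and the next, $\lesssim$ hides a factor $(k/\eps)^{O(1)}$. For the rest of the paper, let
\[
\eta=\eps/5,\qquad\Lambda=16k,\qquad\theta=\eta^2/(16\Lambda).
\]

\begin{lemma}\label{coarse}
In every metric space, a deterministic online algorithm maintains $k$ points $A_t=(a^1_t,\dots,a^k_t)$, initially at $x_0$, with $d(c_t,A_t)\le\Lambda r_t$ and total movement at most $8k\cdot\opt$.
\end{lemma}

\begin{proof}
The work function algorithm for $k$ servers is $(4k-2)$-competitive with no additive constant \citep{KP,EFKR}. Give it the request $c_t$ whenever $d(c_t,A_{t-1})>\Lambda r_t$. If it pays $M$, then the radii of these requests sum to at most $M/\Lambda$. Their centers can thus be served offline at cost $\opt+2M/\Lambda$, and so $M\le4k\cdot\opt+M/2$.
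\end{proof}

A \emph{schedule} is an offline motion of $k$ servers of the following form. At each time, server $i$ has an index $b_t(i)\in[k]$, and $a_t^{b_t(i)}$ is its \emph{escort}. The server either \emph{rides} at its escort or is \emph{parked}. A parking lasts for an interval of time, during which the index stays fixed. It has a fixed position $p$ and a \emph{scale} $s$, which is a power of two, and $p$ stays within $3\Lambda s$ of the escort. A change of index at time $t$ is a \emph{jump} of length $d(a_t^{b_{t-1}(i)},a_t^{b_t(i)})$.

\begin{lemma}\label{parking}
In every metric space, a deterministic online algorithm maintains $A_t$ and a set $J_t$ of scales with $|J_t|\lesssim1$ and $J_0=\emptyset$, such that the following holds. For every offline solution of cost $Y$, there is a schedule in which:
\begin{enumerate}
\item[(a)] every server that is parked at time $t$ has its scale in $J_t$;
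\item[(b)] for every $t$, some server is within $\eta r_t$ of $S_t$, and this server either rides or is parked at a scale $s$ with $\theta s\le\eta r_t$;
\item[(c)] the movement of $A_t$, the total length of the jumps, the sum of the scales of all parkings, and the sum of all scales inserted into or removed from $J_t$ are each $\lesssim Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $A_t$ from Lemma~\ref{coarse}. Let $y_t^i$ be the offline servers, and let $u_t^i=d(y^i_t,A_t)$. Let $m_t$ be the combined movement of $A$ and the offline servers at time $t$, and put $M=\sum_tm_t\le9kY$. Note that
\begin{equation}\label{near}
y^i_t\in S_t\quad\Longrightarrow\quad u^i_t\le(\Lambda+1)r_t .
\end{equation}
Call the numbers $u^i_t$ and $d(a_t^b,a_t^{b'})$, for $b<b'$, the \emph{gauges}. There are at most $k^2$ gauges. Each starts at zero and changes by at most $m_t$ at time $t$.

\paragraph{Choosing the Scales.}
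Call request $t$ \emph{critical} if some point $a$ of $A_t$ has $d(a,c_t)\le3\Lambda r_t$ and $d(a,S_t)>\eta r_t$. Then $r_t>0$, and the scale of the request is the power of two $s\in[r_t,2r_t)$.

At such a time, some gauge lies in $(\eta s/4,5\Lambda s]$. To see this, let $y^i_t\in S_t$, and let $a'$ be its nearest point in $A_t$. Then $u_t^i+d(a,a')>\eta r_t$, and both terms are at most $5\Lambda r_t$ by \eqref{near}.

Let $H=k^2\lceil1+\log_2(80\Lambda/\eta)\rceil$. We manage $J_t$ by the caching rule of \citet{young}. On a critical request, insert its scale $s$ if necessary, and set its credit to $s$. If there are now $2H+1$ scales, lower the credits of the other $2H$ at equal rates until one reaches zero, and remove that scale.

For the analysis, maintain a set $J^*$. The scale $s$ of a critical request enters $J^*$ if it is absent, and is attached to a gauge in $(\eta s/4,5\Lambda s]$. It leaves when this gauge leaves $[\eta s/8,10\Lambda s]$. Then $|J^*|\le H$. A departure requires the gauge to have changed by at least $\eta s/8$, so the departing scales sum to at most $8HM/\eta$.

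The total credit of $J_t\setminus J^*$ grows only through these departures. Whenever credits are lowered, at least half of the loss falls on $J_t\setminus J^*$. Hence the scales removed from $J_t$ sum to at most $16HM/\eta$. Every inserted scale is at most $4M/\eta$, and at most $2H$ remain at the end. So the inserted scales also sum to $\lesssim Y$.

\paragraph{Building the Schedule.}
At time $t$, do the following in order.
\begin{enumerate}
\item End a parking of scale $s$ that began at time $t_0$ if $s\notin J_t$ or $m_{t_0+1}+\dots+m_t>\theta s$.
\item If an unparked server $i$ has an escort farther than $2u_t^i$ from $y^i_t$, switch to a nearest one.
\item Choose $i$ with $y_t^i\in S_t$. If server $i$ is unparked and its escort is farther than $\eta r_t$ from $S_t$, park it at $y^i_t$, with the scale of request $t$.
\end{enumerate}
When a parking begins, the escort is within $2(\Lambda+1)r_t$ of $y_t^i$, and hence within $3\Lambda r_t$ of $c_t$. So the request is critical, which gives (a). The escort moves at most $\theta s$ during the parking, so it stays within $3\Lambda s$ of the parked server.

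At the start of the parking, we also have $2u^i_t>\eta r_t\ge\eta s/2$. Hence $u^i\ge\eta s/8$ throughout it. By \eqref{near}, every request that $y^i$ visits in this period has $\eta r_t\ge\theta s$. The parked server is within $\theta s$ of $y^i$, which proves (b).

The parkings of one server that end through movement have total scale at most $M/\theta$. Those that end through a removal are charged to that removal, and an unfinished one has scale at most $4M/\eta$. Finally, the distance from $y^i$ to its escort grows by at most $M$ in total, and a jump is at most three times the decrease that it causes. This proves (c).
\end{proof}

\section{A Polynomial Ratio for Many Servers in Doubling Spaces}

In a doubling space, Lemma~\ref{parking} leaves boundedly many candidate configurations, but the distances between them change with time. We handle this with the multiscale entropy of \citet{BCLL}, used through projections as in \citet{BGMN}. The point is that the resulting potential is Lipschitz in the metric.

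\begin{lemma}\label{drift}
Let $\Omega$ be a finite set. At time $t$, a player receives a nonempty $\Omega_t\subseteq\Omega$ and an ultrametric $U_t$ on $\Omega$ with at most $D$ distinct nonzero values. It chooses $\omega_t\in\Omega_t$ and pays $U_t(\omega_{t-1},\omega_t)$. Put $U_0=0$. Some randomized player has expected cost at most
\[
2D\ln(2|\Omega|)\sum_t\big(U_t(\pi_{t-1},\pi_t)+\|U_t-U_{t-1}\|_\infty\big)
\]
for every $\pi_0\in\Omega$ and every sequence $\pi_t\in\Omega_t$.
\end{lemma}

\begin{proof}
Let $x_t$ be the law of $\omega_t$, let $\nu$ be uniform on $\Omega$, and put $q_t=(x_t+\nu)/2$. Fix $t$. Let $0=e_0<\dots<e_n$ be the values of $U_t$, and let $K_j(\omega)$ be the closed $U_t$-ball of radius $e_j$ about $\omega$. For each $j$, these balls partition $\Omega$. Choose $x_t$, supported on $\Omega_t$, to minimize $\sum_\omega q_t(\omega)G_0(\omega)$, where
\[
G_i(\omega)=\sum_{j=i}^{n-1}(e_{j+1}-e_j)\ln\frac{q_t(K_j(\omega))}{q_{t-1}(K_j(\omega))},\qquad G_n=0 .
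\]
The derivative of this objective in $q_t(\omega)$ is $G_0(\omega)+e_n$. By optimality, there is a number $\lambda$ such that $G_0\ge\lambda$ on $\Omega_t$, with equality on the support of $x_t$. Since relative entropy is nonnegative, $\sum_\omega q_t(\omega)G_i(\omega)\ge0$ for all $i$.

We claim that $G_i\le\lambda$ for all $i$. If $q_t=q_{t-1}$, all these numbers vanish. Otherwise $\max_{i,\omega}G_i(\omega)>0$. Take a maximizer with $i$ as large as possible. Then $K_i(\omega)$ has gained mass. It contains a ball of level $i-1$ that has gained mass, and so on, down to a state $\omega'$ that has gained mass. This state lies in the support of $x_t$, so $G_i(\omega)\le G_0(\omega')=\lambda$.

Couple $x_{t-1}$ and $x_t$ by matching as much mass as possible within each ball, smallest balls first. Using $(q'-q)_+\le q'(\ln(q'/q))_+$, we see that the expected cost of the step is at most
\[
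2\sum_{i<n}\sum_\omega q_t(\omega)\big(G_i(\omega)-G_{i+1}(\omega)\big)_+
\le2\sum_{i<n}\sum_\omega q_t(\omega)\big(\lambda-G_{i+1}(\omega)\big)\le2D\lambda .
\]
Now consider the potential
\[
\Psi(U,q,\pi)=\int_0^\infty\ln\frac1{q(\{\omega:U(\omega,\pi)\le r\})}\,dr .
\]
It starts at zero, and its integrand lies in $[0,\ln(2|\Omega|)]$. Changing $U$ by at most $b$ raises $\Psi$ by at most $b\ln(2|\Omega|)$, because the new ball of radius $r+b$ contains the old ball of radius $r$. Changing $\pi_{t-1}$ to $\pi_t$ affects only the radii below $U_t(\pi_{t-1},\pi_t)$. Changing $q_{t-1}$ to $q_t$ then lowers $\Psi$ by $G_0(\pi_t)\ge\lambda$. Summing over $t$ proves the lemma.
\end{proof}

\thmServers*

\begin{proof}
\textbf{Defining the Candidates.}
Run the algorithm of Lemma~\ref{parking}. Store $J_t$ in a fixed number $\lesssim1$ of slots, each scale keeping its slot until it is removed. \emph{Refresh} a slot when its content changes, and also when it holds $s$ and $A$ has moved by more than $s$ since its last refresh.

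At a refresh, list for each $b\in[k]$ a maximal $\theta s$-separated subset of $\B(a_t^b,4\Lambda s)$. By Lemma~\ref{packing}, we can pad the lists to a common length $(k/\eps)^{O(\rho)}$ by repeating points. For an empty slot, put $s=0$ and let the entries of list $b$ follow $a^b_t$. Every entry of list $b$ then stays within $5\Lambda s$ of $a_t^b$. By Lemma~\ref{parking}(c), the old and new scales of all refreshes sum to $\lesssim Y$.

A \emph{tracker} is an index $b\in[k]$ or a position in one of the lists. The set of trackers is fixed, and each has a current location in $X$. The largest displacement of a tracker at time $t$, summed over $t$, is $\lesssim Y$.

\paragraph{Defining the Ultrametric.}
Join the indices $b,b'$ by an edge of weight $d(a^b_t,a_t^{b'})$. Join each entry of list $b$, in a slot holding $s$, to $b$ by an edge of weight $5\Lambda s$. For two trackers, let $V_t$ be the minimum, over the paths between them, of the largest weight on the path. Their locations are at distance at most $(k+1)V_t$.

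Let $\Omega$ consist of the $k$-tuples of trackers, so that $\ln(2|\Omega|)\lesssim\rho$. Let $\opt_t$ be the optimum for the first $t$ requests. While $\opt_t=0$, the player and all trackers stay at $x_0$. After that, for $\omega\ne\omega'$, put
\[
U_t(\omega,\omega')=2^{-t}\opt_t+\max_iV_t(\omega_i,\omega'_i).
\]
This is an ultrametric with $\lesssim1$ distinct values. Since $V_t$ changes by at most the largest change of an edge weight, $\sum_t\|U_t-U_{t-1}\|_\infty\lesssim Y$. Let $\Omega_t$ consist of the tuples that have a tracker within $\eps r_t$ of $S_t$.

\paragraph{Bounding the Competitive Ratio.}
Take the schedule of Lemma~\ref{parking}. Represent a riding server by the index of its escort. Represent a server parked at $p$, with scale $s$, by an entry of its escort's list that lies within $\theta s$ of $p$. Such an entry exists by (a), because $p$ is within $4\Lambda s$ of the escort's location at the last refresh. During the parking, change this entry only at a refresh.

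By (b), the resulting tuple $\pi_t$ has a tracker within $2\eta r_t$ of $S_t$, so $\pi_t\in\Omega_t$. A representative changes only at a jump, at a refresh, or when a parking begins or ends. In $V_t$, the change costs at most the length of the jump plus $5\Lambda$ times the scales involved. Hence $\sum_tU_t(\pi_{t-1},\pi_t)\lesssim Y$.

The player runs Lemma~\ref{drift} and occupies the locations of $\omega_t$. At time $t$, it pays at most $k(k+1)U_t(\omega_{t-1},\omega_t)$ plus $k$ times the largest displacement of a tracker. The expected total is $\lesssim\rho Y$.
\end{proof}

\section{Characterizing the Chaseable Spaces}

\thmChar*

\begin{proof}
Clearly (ii) implies (i).

\paragraph{From Chasing to Queries.}
Take a $C$-competitive one-server player with slack $\delta^2/2$, started at $a$. In the query game on $\B(a,L)$, name its position and give it the answers as requests. Each answer forces a move of at least $\delta L/2$, while $\opt\le L$. Thus $Q_\delta\le2C/\delta$, and (i) implies (iii).

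\paragraph{One Server.}
Consider an $(a,L)$-local instance, and let $\delta=\eps/64$. The player stands at the point $x$ named by a learner for $\B(a,L)$. Since $x$ is within $3L$ of the promised path, it serves every request with $r_t>3L/\eps$. On any other request, while $d(x,c_t)>r_t+2\delta L$, give the learner the answer $\B(c_t,r_t+\delta L)$. If this answer is illegal, start a new game instead. The request is served when the loop stops, because $2\delta L\le\eps r_t$.

Cut the promised path into at most $1+1/\delta$ pieces, each within $\delta L$ of its first point. That point lies in every answer given during the piece, so a game started during the piece is not abandoned during it. Each piece therefore causes $O(1+Q_\delta)$ moves of length at most $4L$. Lemma~\ref{local} gives the stated bound.

\paragraph{Learning Several Points.}
For $k$ servers, we replace the nets of the previous section by learners. Run the algorithm of Lemma~\ref{parking}, and set
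\[
\Gamma=16\Lambda/\theta,\qquad\delta=\Gamma^{-k-1},\qquad Q=Q_\delta(X).
\]
A \emph{type} consists of scales $s\ge s'\ge s\Gamma^{-k}$, indices $b_1,\dots,b_m\in[k]$ with $1\le m\le k$, and a set of \emph{guards} $G\subseteq[k]$. Put $L=4\Lambda s$. Request $t$ is \emph{in range} for the type if $\theta s'\le\eta r_t\le4L$. It is \emph{guarded} if $d(c_t,a_t^g)\le(1+3\eta)r_t$ for some $g\in G$.

Each type has an online process that outputs $m$ points and reads the unguarded requests in range. It branches over the possible assignments of counterexamples, as \citet{BHI} do for clustering. A \emph{run} of the process begins by opening $m$ query games, on the balls of radius $L$ about the current points $a^{b_1},\dots,a^{b_m}$. The run keeps a list of nodes, initially one, where a node is a state of all $m$ games. The output consists of the points $x_1,\dots,x_m$ named at the first node.

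On reading request $t$, repeat the following while $d(x_l,c_t)>(1+2\eta)r_t$ for all $l$. Replace the first node by its children, where child $l$ gives game $l$ the answer $\B(c_t,(1+\eta)r_t)$ and is kept only if this answer is legal. The conditions on radius and margin always hold, since $(1+\eta)r_t\le L/\delta$ and $\delta L\le\theta s'\le\eta r_t$.

Begin a new run when the list becomes empty. Also begin one, before reading the current request, when $A$ has moved by more than $s$ since the run began. If a run is emptied at the turn at which it began, begin another and skip that request. A run has at most $T=(k+1)^{kQ}$ nodes, and the output $x_l$ is always within $2L+s\le3L$ of $a_t^{b_l}$.

Let $F_t$ consist of $A_t$ and the outputs of all types with $s,s'\in J_t$. Its size is bounded in terms of $k$ and $\eps$. In the space $X^k$ with the sum metric, the player chases the set of tuples in $F_t^k$ that serve request $t$ with slack $\eps$. Sets of at most $w$ points can be chased deterministically with ratio $2^{O(w)}$ in every metric space \citep{FFKRRV,burley}. It remains to find a cheap offline path through these sets.

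\paragraph{Blocks and Sessions.}
Take the schedule of Lemma~\ref{parking}. At each time, sort the parked servers by scale, and cut the list wherever consecutive scales differ by a factor greater than $\Gamma$. Call the parts \emph{blocks}. The largest and smallest scales $s,s'$ of a block satisfy $s'\ge s\Gamma^{-k}$. A server is \emph{below} the block if it rides or belongs to a block of smaller scales.

Divide the lifetime of each block into \emph{sessions}. A session ends just before the first later turn at which one of two things happens:
\begin{itemize}
\item a parking of scale at least $s'/\Gamma$ begins or ends;
\item the movement of $A$ and the jumps since the session began total more than $\theta s'$.
\end{itemize}
During a session, the block and the set of servers below it do not change. At most $k$ sessions are open at once. Charge each session to the event or movement that ends it, and charge an unfinished session to its largest parking. By Lemma~\ref{parking}(c), the values $s$ of all sessions sum to at most $(k/\eps)^{O(k)}Y$.

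Give a session the following type. Its scales are $s$ and $s'$, its indices are those of the block's escorts, and its guards are the indices, at the start of the session, of the servers below the block. During the session, replace the parked positions $p_1,\dots,p_m$ of the block by the outputs of this type. Leave the riding servers in place. This defines a path in $F_t^k$.

\paragraph{Proof of Feasibility.}
Fix a session and a request in range. A server below the block is within $12\Lambda s'/\Gamma\le\theta s'$ of its escort, both before and after replacement. Its escort is within $\theta s'$ of its guard. Both of its positions are therefore within $2\eta r_t$ of its guard. If the request is guarded, it follows that the new path has a server within $(1+5\eta)r_t=(1+\eps)r_t$ of $c_t$.

If the request is unguarded, the server provided by Lemma~\ref{parking}(b) cannot be below the block. Nor can it be in a higher block, as this would give $\eta r_t>\theta\Gamma s=4L$. So some $p_l$ lies in $\B(c_t,(1+\eta)r_t)$. Consequently, a run that begins during the session always retains a node in which, for every $l$, all the balls of game $l$ contain $p_l$. Such a run is never emptied during the session, and $A$ moves too little to end it. The outputs therefore serve the request. This also shows that at most two runs meet the session.

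Now take any request, and the server provided for it by Lemma~\ref{parking}(b). If this server rides, the request is served. If it is parked, then $\eta r_t\ge\theta s'$ for its block. Either the request is in range, which we have treated, or $\eta r_t>4L$. In the latter case, replacement moves the server by at most $4L$, so it still serves the request.

\paragraph{Bounding the Competitive Ratio.}
The outputs change at most $2T$ times in a session, and they stay within $3L$ of their escorts. Including its beginning and end, a session thus costs $O(kTL)$ beyond the movement and jumps of the escorts. The whole path has length at most $T(k/\eps)^{O(k)}Y$. This proves the bound on $R_{k,\eps}$, and shows that (iii) implies (ii).
\end{proof}

\appendix

\section{Proofs of Metric-Dimension Lemmas}\label{appendix}

\lemPacking*

\begin{proof}
A maximal separated set gives a cover, and an open ball of radius $\delta L/2$ contains at most one point of a $\delta L$-separated set. Hence $N(\delta)\le\Pi(\delta)\le N(\delta/4)$. The function $N$ is monotone and satisfies $N(\delta\delta')\le N(\delta)N(\delta')$, which gives the first claim. If $N$ is finite, Fekete's lemma shows that $\log N(\delta)/\log(1/\delta)$ converges, and its limit is $\dimA(X)$ by definition. Otherwise both sides of the second claim are infinite.
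\end{proof}

\lemExamples*

\begin{proof}
\textbf{Packing and Excluded Minors.}
Let the learner name any common point $x_t$ of $\B(a,L)$ and the earlier answers. The points that receive answers are $\delta L$-separated, so $Q_\delta\le\Pi(\delta)$.

For graphs, round each answer's radius up to a positive multiple $\bar r$ of $\delta L/2$. There are $O(\delta^{-2})$ possible values. Among the answers with one value of $\bar r$, we have $d(x_t,c_j)\le\bar r$ for $j<t$, and $d(x_t,c_t)>(1+\delta^2/4)\bar r$. \citet{BP} proved that, in a weighted graph with no $K_h$ minor, the length of such a sequence is bounded in terms of $h$ and $\delta$.

\paragraph{Hilbert Space and $\ell_\infty$.}
In Hilbert space, start at $a$ and project onto each answer. The squared distance to a common point starts at $L^2$ or less, and falls by at least $\delta^2L^2$ each time. On the unit ball of $\ell_\infty$, the adversary answers in round $t$ with whichever of $\B(\pm2e_t,1)$ is farther from the named point. It can do so forever.

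\paragraph{The Space $L_1$.}
We use exponential weights with a prior built from the centers of the answers. This is in the spirit of \citet{LMW}, who use a few input strings to select the relevant coordinates in the closest string problem. Normalize $a=0$ and $L=1$, so that the center of every answer has $\|c_t\|_1\le2/\delta$. Fix a number $T$ of rounds.

The experts are a symbol $*$ and the triples $(j,\xi,\pm)$, where $j\in[T]$ and $\xi$ is a point of the underlying measure space. The prior has density $\delta|c_j(\xi)|/(8T)$ at $(j,\xi,\pm)$. Its remaining mass, at least $1/2$, is on $*$. In round $t$, put $g_t=\operatorname{sign}(c_t-x_t)$. Expert $(j,\xi,\pm)$ earns $\pm g_t(\xi)$ if $j<t$, and all other experts earn zero. Let $p_t$ be the prior multiplied by $\exp(\delta\cdot\text{earnings before round }t)$ and normalized. The learner names
\[
x_t(\xi)=\sum_{j<t}\big(p_t(j,\xi,+)-p_t(j,\xi,-)\big).
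\]
This depends only on earlier answers. Indeed, $*$ and the experts with $j\ge t$ have earned nothing, and their total prior mass is known. The distribution $p_t$ earns $\int x_tg_t$.

Suppose that there are $T$ legal answers, with common point $y$. Let $y_t$ be $y$ truncated pointwise to absolute value at most $\max_{j\le t}|c_j|$, and put $y_0=0$. Then
\[
\|c_t-y_t\|_1\le r_t,\qquad|y_t-y_{t-1}|\le|c_t|,\qquad\sum_t\|y_t-y_{t-1}\|_1\le1 .
\]
Let $q$ have density $|y_j-y_{j-1}|(\xi)$ at $(j,\xi,\operatorname{sign}y(\xi))$, with its remaining mass on $*$. Its density relative to the prior is at most $8T/\delta$, and it earns $\int y_{t-1}g_t$ in round $t$. Since
\[
\int(y_t-x_t)g_t\ge\|c_t-x_t\|_1-\|c_t-y_t\|_1>\delta,
\]
the distribution $q$ earns at least $\delta T-1$ more than the learner. By the standard regret bound for exponential weights, this difference is at most $\delta^{-1}\ln(8T/\delta)+\delta T/2$. These bounds conflict when $T$ is a sufficiently large constant times $\delta^{-2}\log(1/\delta)$.
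\end{proof}

\end{document}
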